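\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\G}{\mathsf{G}}

\title{A Short Proof of the Reduction from\\ Multicalibration Uniform Convergence to ERM Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rosenberg, Bhattacharjee, Fawaz and Jha bound the sample complexity of multicalibration uniform convergence by a rescaled sample complexity for Empirical Risk Minimization (ERM). We give a short, self-contained proof of their theorem. Its main observation is that a sample which misestimates the calibration error of a category still does so after examples from outside that category are added. The proof uses neither of the two lemmas imported by the original argument. It also removes a sample size assumption that the original argument makes but the theorem does not state, and it relaxes the required ERM accuracy from $\psi\epsilon/3$ to $\psi\epsilon/2$.
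\end{abstract}

\section{Introduction}

Multicalibration \cite{hkrr} asks that a predictor's outputs match average outcomes within each of several population groups. In practice it is checked on a sample. One therefore needs to know how many examples make the empirical calibration errors accurate for a whole class of predictors.

Shabat, Cohen and Mansour \cite{scm} gave such bounds for finite classes and for classes of finite graph dimension. Rosenberg et al.\ \cite{rbfj} adapted their argument into a general reduction, which turns a bound for estimating risks within each group into a bound for multicalibration. That proof first shows that every group is well sampled. It then estimates the numerator and denominator of each conditional mean and applies a perturbation lemma for quotients. The first step assumes that the sample size $N$ satisfies
\begin{equation}\label{eq:extra}
N\ge \frac{8}{\gamma}\ln\frac{2|\G|}{\delta},
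\end{equation}
where $\G$ is the family of groups, $\gamma$ is the least group frequency and $\delta$ is the failure probability. This condition is not a hypothesis of the theorem, and the proof does not derive it.

We instead follow a single quantity, the probability that $n$ examples from one group misestimate some calibration error. Our contributions are these.
\begin{enumerate}
\item We prove the reduction in two short steps: a linear identity for large $n$, and a padding argument for small $n$. The proof quotes no outside result and does not assume \eqref{eq:extra}.
\item We adapt the proof to the ordinary zero--one loss, and to the formulation in which rare categories are exempt from the guarantee.
\end{enumerate}

\section{Background}\label{sec:background}

Let $\cD$ be a distribution on $\cX\times\cY$, where $\cY\subset[-1,1]$ is a finite set of at least two labels. The proof in \cite{rbfj} treats labels in $\{0,1\}$. Let $\cH$ be a nonempty class of predictors $h:\cX\to\cY$, and let $\G$ be a finite family of possibly overlapping groups $g\subseteq\cX$. We write $\cD_g$ for $\cD$ conditioned on $x\in g$, and $S_g$ for the subsequence of a sample $S$ that lies in $g$. All events are assumed measurable.

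Given $h$, the \emph{category} $(g,v)$ consists of the examples with $x\in g$ and $h(x)=v$. As in \cite[Section 2]{rbfj}, the parameters $\gamma,\psi>0$ bound the group and category frequencies from below:
\begin{equation}\label{eq:freq}
\Pr_{\cD}[x\in g]\ge\gamma,\qquad \Pr_{\cD_g}[h(x)=v]\ge\psi
\qquad\text{for all } h\in\cH,\ g\in\G,\ v\in\cY .
\end{equation}

\begin{definition}[Calibration errors]
Let $\mu=\E_{\cD_g}[y\mid h(x)=v]$, and let $\hat\mu$ be the average label of the examples of $S$ in the category $(g,v)$. The true and empirical calibration errors are $c(h,g,v)=v-\mu$ and $\hat c(h,g,v,S)=v-\hat\mu$. Thus $|c-\hat c|=|\mu-\hat\mu|$.
\end{definition}

\begin{definition}[Multicalibration sample complexity]\label{def:mc}
We write $m^{\mathrm{mc}}_{\cH}(\epsilon,\delta,\gamma,\psi)\le M$ if, for every integer $N\ge M$, a sample $S\sim\cD^N$ has the following property with probability at least $1-\delta$. For all $h,g,v$, the category contains an example of $S$ and $|c(h,g,v)-\hat c(h,g,v,S)|\le\epsilon$.
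\end{definition}

An empty category counts as a failure, so our bounds hold whatever value $\hat c$ is given there.

\begin{definition}[Group sample complexity]\label{def:erm}
Consider the $2|\cY|$ losses
\begin{equation}\label{eq:losses}
\ell(\hat y,y)=\one[\hat y=v]\qquad\text{and}\qquad \ell(\hat y,y)=y\,\one[\hat y=v],\qquad v\in\cY .
\end{equation}
Let $m_{\cH,g}(\eta,\beta)$ be the least positive integer $m$ (or $\infty$ if there is none) such that, for each of these losses and every $n\ge m$,
\[
\Pr_{T\sim\cD_g^n}\Big[\exists h\in\cH:\ \big|\E_{\cD_g}\ell(h(x),y)-\hE_T\,\ell(h(x),y)\big|>\eta\Big]\le\beta .
\]
Here $\hE_T$ is the average over $T$. The number $m$ may depend on $\cD$.
\end{definition}

The main text of \cite{rbfj} leaves the loss and the quantifiers implicit. Definition~\ref{def:erm} is the form used in its proof \cite[Appendix B]{rbfj}. There the bound is applied uniformly over $\cH$, at all sizes $n\ge m$, to $\one[h(x)=v]$ and $\one[h(x)=v,\,y=1]$. For labels in $\{0,1\}$ these are exactly the losses \eqref{eq:losses}.

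\section{From ERM Generalization to Calibration}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\gamma,\psi$ satisfy \eqref{eq:freq}. For all $\epsilon,\delta\in(0,1]$,
\[
m^{\mathrm{mc}}_{\cH}(\epsilon,\delta,\gamma,\psi)\ \le\ \max_{g\in\G}\ \frac{2}{\gamma}\,
m_{\cH,g}\!\left(\frac{\psi\epsilon}{2},\ \frac{\delta}{4|\G||\cY|}\right).
\]
\end{theorem}

Replacing $\psi\epsilon/2$ by $\psi\epsilon/3$ can only increase the right side, and gives Theorem~1 of \cite{rbfj}.

\medskip\noindent\textbf{Proof Ideas:}
Fix a group with sample complexity $m$. Within a category, the residual $y-\hat\mu$ has empirical mean zero and true mean $\mu-\hat\mu$. Multiplied by the indicator of the category, it is a linear combination of the losses \eqref{eq:losses}. This settles every sample size $n\ge m$.

A failing sample of size $n<m$ still fails if we pad it to size $m$ with examples outside the offending category. When no category holds more than $3/4$ of the group, each added example costs at most a factor $4$ in probability. The total cost is at most $1$ on average, because the group receives at least $2m$ examples in expectation. When some category holds more than $3/4$, even $m$ examples fail with probability at least $(3/4)^m$, which exceeds the probability of receiving fewer than $m$. Appendix~\ref{app:main} contains the complete proof.

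\subsection{Two Further Scenarios}

The statement in \cite{rbfj} has two other natural readings, and we record what holds under each. Neither is needed for Theorem~\ref{thm:main}. Call a group sample complexity \emph{distribution-free} if its guarantee holds with any distribution on $g\times\cY$ in place of $\cD_g$. The proofs are in Appendix~\ref{app:variants}.

\subsubsection{Scenario 1: The Zero--One Loss}

\begin{proposition}\label{prop:01}
Let $\cY=\{0,1\}$. Theorem~\ref{thm:main} also holds when $m_{\cH,g}$ is a distribution-free sample complexity for the single loss $\one[\hat y\ne y]$.
\end{proposition}

A distribution-specific bound for this loss alone is not enough. Take $\G=\{\cX\}$ and $\cH=\{h\}$, with $h(x)$ a fair coin and $y=1-h(x)$. The loss is constant, so the claimed sample size would be $2$ for every $\delta$. Yet with probability $1/2$, two examples miss a category, and that category has $|c|=1$.

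\subsubsection{Scenario 2: Rare Categories}

Shabat et al.\ allow rare groups and categories and make no claim about them. The closing lines of the proof in \cite{rbfj} do the same.

\begin{proposition}\label{prop:rare}
Do not assume \eqref{eq:freq}, and in Definition~\ref{def:mc} consider only the triples $(h,g,v)$ that satisfy its two inequalities. Then Theorem~\ref{thm:main} and Proposition~\ref{prop:01} hold under either of the following conditions:
\begin{enumerate}
\item[(a)] the sample size also satisfies \eqref{eq:extra};
\item[(b)] $\cY=\{0,1\}$, $\psi\le1/2$, and $m_{\cH,g}$ is distribution-free.
\end{enumerate}
\end{proposition}

Part (a) contains what the argument of \cite{rbfj} establishes. Some added condition is necessary in this scenario. With $\cH=\{h\}$, $h\equiv1$, $y\equiv0$ and one group of frequency $1/2$, the claimed sample size would be $4$ for every $\delta$. Four examples miss the group with probability $1/16$.

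\section{Comparison with the Earlier Proof}

Both proofs condition on the number of examples in a group, apply Definition~\ref{def:erm}, and take union bounds. They differ in the two places where \cite{rbfj} imports a lemma.

\begin{description}
\item[Conditional means.] The earlier proof compares two quotients using \cite[Lemma 26]{scm}. Centering the label at $\hat\mu$ replaces that lemma by the single line \eqref{eq:identity}. We never divide an error by an empirical frequency, which is why $\psi\epsilon/2$ suffices.
\item[Undersampled groups.] The earlier proof excludes them using \cite[Lemma 27]{scm}, a Chernoff bound that requires \eqref{eq:extra}. To reach the stated theorem, it would need a further argument removing that assumption. We bound the contribution of all sizes below $m$ by the failure probability at size $m$, which is already controlled. The only calculation is the binomial generating function \eqref{eq:pgf}.
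\end{description}

\section{Related Work}

\subsection{Multicalibration Error}

The closest works are \cite{rbfj}, to which the reduction is due, and \cite{scm}, which supplied its proof technique, including the use of the losses \eqref{eq:losses}. We know of no other proof of the reduction. Collina et al.\ \cite{clnr} determine the sample complexity of \emph{learning} a multicalibrated predictor, which is a different problem from estimating errors uniformly over a given class.

\subsection{Conditional Risks and Proof Techniques}

Tosh and Hsu \cite{th} prove uniform convergence of group-conditional risks. Their bound is in terms of shattering coefficients, and does not start from an arbitrary ERM sample complexity.

Our tools have classical sources. Studying a ratio through a linear residual is standard in statistics \cite{fieller,cochran}. Fixing a witness on one sample and then drawing fresh examples is the pattern of the ghost sample argument of Vapnik and Chervonenkis \cite{vc}. Inequality \eqref{eq:pgf} is the usual first step in proving a Chernoff bound, and comparisons between fixed and random sample sizes are familiar from Poisson approximation; see \cite[Chapters 4 and 5]{mu}. We have not seen padding from outside a category used for multicalibration before.

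\section{Conclusion and Future Work}

The reduction from multicalibration to ERM bounds follows from one linear identity and the fact that examples outside a category do not affect its empirical calibration error. We have not tried to determine the best constants in Theorem~\ref{thm:main}.

\begin{thebibliography}{9}
\bibitem{hkrr} \'U.~H\'ebert-Johnson, M.~P.~Kim, O.~Reingold and G.~N.~Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. In \emph{ICML}, 2018.
\bibitem{scm} E.~Shabat, L.~Cohen and Y.~Mansour. Sample complexity of uniform convergence for multicalibration. In \emph{NeurIPS}, 2020. arXiv:2005.01757. Lemma numbers are as quoted in \cite{rbfj}.
\bibitem{rbfj} H.~Rosenberg, R.~Bhattacharjee, K.~Fawaz and S.~Jha. An exploration of multicalibration uniform convergence bounds. arXiv:2202.04530, 2022.
\bibitem{clnr} N.~Collina, J.~Lu, G.~Noarov and A.~Roth. The sample complexity of multicalibration. arXiv:2604.21923, 2026.
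\bibitem{th} C.~Tosh and D.~Hsu. Simple and near-optimal algorithms for hidden stratification and multi-group learning. In \emph{ICML}, 2022. arXiv:2112.12181.
\bibitem{fieller} E.~C.~Fieller. Some problems in interval estimation. \emph{J.\ Roy.\ Statist.\ Soc.\ B}, 16:175--185, 1954.
\bibitem{cochran} W.~G.~Cochran. \emph{Sampling Techniques}, third edition, Chapter 6. Wiley, 1977.
\bibitem{vc} V.~N.~Vapnik and A.~Ya.~Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab.\ Appl.}, 16:264--280, 1971.
\bibitem{mu} M.~Mitzenmacher and E.~Upfal. \emph{Probability and Computing}, second edition. Cambridge University Press, 2017.
\end{thebibliography}

\appendix

\section{Proof of the Main Theorem}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\eta=\psi\epsilon/2$ and $\alpha=\delta/(2|\G|)$. Fix a group $g$, let $m=m_{\cH,g}(\eta,\alpha/(2|\cY|))$, and let $S\sim\cD^N$ with $N\ge2m/\gamma$. Call a sequence of examples from $g$ \emph{bad} if it has a \emph{witness}: a pair $(h,v)$ whose category contains none of the examples or has $|\mu-\hat\mu|>\epsilon$. Let $f(n)$ be the probability that $T\sim\cD_g^n$ is bad.

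Given its length $K$, the sequence $S_g$ has law $\cD_g^K$, so it is bad with probability $\E f(K)$. We show that the ranges $K\ge m$ and $K<m$ each contribute at most $\alpha$. A union bound over the groups then gives failure probability at most $2\alpha|\G|=\delta$.

\medskip\noindent\emph{Step 1: $f(n)\le\alpha$ for $n\ge m$.}
In this step, $\E$ and $\hE$ average over $(x,y)$ drawn from $\cD_g$ and from $T$. By a union bound over the losses \eqref{eq:losses}, with probability at least $1-\alpha$ every indicator $I=\one[h(x)=v]$ satisfies $|(\E-\hE)[I]|\le\eta$ and $|(\E-\hE)[Iy]|\le\eta$. Then $\hE[I]\ge\psi-\eta>0$, so no category is empty. Since $\hE[I(y-\hat\mu)]=0$ and $|\hat\mu|\le1$,
\begin{equation}\label{eq:identity}
\psi\,|\mu-\hat\mu|\ \le\ \big|\E[I(y-\hat\mu)]\big|\ =\ \big|(\E-\hE)[Iy]-\hat\mu\,(\E-\hE)[I]\big|\ \le\ 2\eta\ =\ \psi\epsilon .
\end{equation}
Hence $T$ is not bad.

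\medskip\noindent\emph{Step 2: $\E\big[f(K)\one[K<m]\big]\le f(m)$, which is at most $\alpha$ by Step 1.}
The variable $K$ is binomial with $N$ trials and success probability at least $\gamma$. So for $t\ge1$,
\begin{equation}\label{eq:pgf}
\E\,t^{m-K}\ \le\ t^m\big(1-\gamma(1-1/t)\big)^N\ \le\ t^m e^{-\gamma N(1-1/t)}\ \le\ \big(t\,e^{2/t-2}\big)^m .
\end{equation}

Suppose first that $\Pr_{\cD_g}[h(x)=v]\le3/4$ for all $h,v$. Take a bad sequence of length $n<m$, fix a witness, and append $m-n$ independent draws from $\cD_g$. With probability at least $4^{n-m}$ they all miss the witness's category, and then the sequence is still bad. Hence $f(n)\le4^{m-n}f(m)$, and
\[
\E\big[f(K)\one[K<m]\big]\ \le\ f(m)\,\E\,4^{m-K}\ \le\ f(m)\,(4e^{-3/2})^m\ \le\ f(m).
\]

Otherwise $\Pr_{\cD_g}[h(x)=v]>3/4$ for some $h,v$. A sequence lying wholly in this category is bad, because the other categories of $h$ are empty. Hence $f(m)\ge(3/4)^m$, and
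\[
\E\big[f(K)\one[K<m]\big]\ \le\ \E\,2^{m-K}\ \le\ (2/e)^m\ \le\ (3/4)^m\ \le\ f(m).\qedhere
\]
\end{proof}

\section{Proofs for the Scenarios of Section~\ref{sec:main}}\label{app:variants}

We keep the notation of Appendix~\ref{app:main}.

\begin{proof}[Proof of Proposition~\ref{prop:01}]
Only Step 1 involves the losses. Write $\oplus$ for addition modulo $2$, abbreviate $h(x)$ to $h$, and fix $h_0\in\cH$. Apply the hypothesis to the sample $T$ with each of the three labelings $y$, $0$ and $y\oplus h_0$. With probability at least $1-3\alpha/4$, the empirical means of $h\oplus y$, of $h$, and of $y=h_0\oplus(y\oplus h_0)$ are within $\eta$ of their true means, for all $h\in\cH$. In particular, no category is empty. The indicator $I$ is $h$ or $1-h$, and
\begin{align*}
h\,(y-\hat\mu)&=\tfrac12y-\tfrac12(h\oplus y)+(\tfrac12-\hat\mu)h,\\
(1-h)(y-\hat\mu)&=\tfrac12y+\tfrac12(h\oplus y)-(\tfrac12-\hat\mu)h-\hat\mu .
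\end{align*}
Since $\hat\mu\in[0,1]$, we obtain $\psi|\mu-\hat\mu|\le|(\E-\hE)[I(y-\hat\mu)]|\le\frac32\eta\le\psi\epsilon$, as in \eqref{eq:identity}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rare}]
Fix a group of frequency at least $\gamma$, and allow only witnesses with $\Pr_{\cD_g}[h(x)=v]\ge\psi$. Step 1 is unchanged in either version, so it suffices to show $\Pr[K<m]\le\alpha$. By \eqref{eq:pgf} and $m\le\gamma N/2$,
\[
\Pr[K<m]\ \le\ \E\,2^{m-K}\ \le\ 2^me^{-\gamma N/2}\ \le\ (2/e)^{\gamma N/2}.
\]
Under (a), this is at most $e^{-\gamma N/8}\le\alpha$, because $1-\ln2>1/4$.

Under (b), we have $\eta\le1/4$. Fix $h\in\cH$ and $x_0\in g$, and let $x=x_0$ with probability one. Choose the law of $y$ so that the loss $y\,\one[h(x)=h(x_0)]$ is Bernoulli with mean $0.26$; for Proposition~\ref{prop:01}, do this for the loss $\one[h(x)\ne y]$. All $m$ sampled losses vanish with probability $0.74^m$, and then the risk is misestimated by more than $\eta$. Therefore $(2/e)^{\gamma N/2}\le(2/e)^m\le0.74^m\le\alpha/4$.
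\end{proof}

\end{document}
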